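# Invariant Balls and a Short Convergence Proof for Generalized Systems of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Kumam, Junlouchai, and Kumam (2011) for a nonexpansive mapping and a system of variational inequalities with three inverse-strongly monotone mappings in a real Hilbert space. The assumptions are theirs: the iteration is defined, a common solution exists, each step size is less than twice the corresponding monotonicity constant, the viscosity weights tend to zero and have divergent sum, and the weights of the current iterate eventually stay away from 0 and 1. We show that every ball centred at the expected limit is invariant under all but finitely many of the iteration maps. Since these maps draw any two orbits together, convergence follows. The proof needs no preliminary bound on the iterates, no asymptotic regularity, and none of the sequence lemmas of Suzuki, Xu, or Maingé.

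## 1. Introduction

Many variational inequalities can be solved by iterating projections. Let $E$ be a nonempty closed convex subset of a real Hilbert space $H$, and write $P_E$ for the metric projection onto $E$. A mapping $A$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2 \tag{1.1}$$

for all $x,y$ in its domain. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $k$-Lipschitz for some $k\in[0,1)$. We write $F(S)$ for the fixed point set of $S$, and $VI(A,E)$ for the set of $x^*\in E$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in E$.

Takahashi and Toyoda [1] approximated a point of $F(S)\cap VI(A,E)$ for a nonexpansive $S:E\to E$. Ceng et al. [2] treated two coupled inequalities by an iteration with a fixed anchor. Kumam et al. [3] then considered three, seeking $(x^*,y^*,z^*)\in E^3$ with

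$$\begin{aligned}
\langle\lambda Ay^*+x^*-y^*,\,x-x^*\rangle&\ge0,\\
\langle\mu Bz^*+y^*-z^*,\,x-y^*\rangle&\ge0,\\
\langle\tau Cx^*+z^*-x^*,\,x-z^*\rangle&\ge0
\end{aligned}\qquad\text{for all }x\in E. \tag{1.2}$$

Their main result [3, Theorem 3.3], restated as Theorem 3.3 below, concerns the strong convergence of

$$\begin{aligned}
z_n&=P_E(x_n-\tau Cx_n),\\
y_n&=P_E(z_n-\mu Bz_n),\\
x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSP_E(y_n-\lambda Ay_n),
\end{aligned} \tag{1.3}$$

where $f$ is a contraction. Their proof bounds the iterates, obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [4], derives separate limits for the three operators and the intermediate sequences, and ends with Xu's lemma [5].

Two shorter routes are known for results of this kind. The first is reduction to a single nonexpansive mapping. One can then quote the Halpern-type theorems of [6, 7] and Suzuki's passage from an anchor to a contraction [8]. See Saejung and Wongchan [9] for a short proof of the theorem of [2]. On this route the convergence analysis remains inside the quoted theorems.

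The second route is due to Maingé [10, 11] and is developed in [12–14]. One bounds the iterates and separates two cases according to the behaviour of their distance to the expected limit. One case uses a specially constructed sequence of indices, and the other typically uses Xu's lemma. This analysis can be packaged as a lemma on real sequences [15]; see also [16, Lemma 3.1]. A known variant moves the fixed point residual into the error term of Xu's lemma. All these arguments estimate the given orbit step by step.

In this paper we study the iteration maps instead. Write (1.3) as $x_{n+1}=\Phi_nx_n$, and let $\bar x$ be the expected limit. Under the hypotheses of Theorem 3.3, the proof consists of two observations.

1. Since $\alpha_n\to0$, each ball centred at $\bar x$ is invariant under $\Phi_n$ for all large $n$.
2. Since $\sum\alpha_n=\infty$, the distance between any two orbits tends to zero.

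An orbit started at $\bar x$ at a late time stays in the ball, and $\{x_n\}$ approaches that orbit. The first observation concerns a single step from a point of a fixed ball, so it requires no bound on $\{x_n\}$, no case distinction, and no recursive inequality.

The contribution is this argument by invariant balls, which we have not found in the literature. Its ingredients are classical. The estimate in Lemma 3.2 is the usual one for viscosity methods, applied to test points instead of iterates. The idea of examining only steps that increase the distance to the limit comes from Maingé [10]. Comparison of two orbits is used in [8, 14], and Lemma 3.1 follows an idea of Bruck and Reich [17].

## 2. Preliminaries

We use three textbook facts without proof: Banach's contraction principle, the existence of weakly convergent subsequences of bounded sequences in $H$, and the description of the projection onto a nonempty closed convex set $K$:

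$$z=P_Kx\iff z\in K\ \text{ and }\ \langle x-z,y-z\rangle\le0\quad\text{for all }y\in K. \tag{2.1}$$

Adding two instances of (2.1) shows that $P_Kx-P_Ky$ and $(x-y)-(P_Kx-P_Ky)$ have nonnegative inner product. Hence

$$\|P_Kx-P_Ky\|^2\le\|x-y\|^2-\|(x-y)-(P_Kx-P_Ky)\|^2. \tag{2.2}$$

If $A$ satisfies (1.1) and $\lambda>0$, expanding the square gives

$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2. \tag{2.3}$$

For $a,b,c\ge0$ with $a+b+c=1$, we also have

$$\|ax+by+cz\|^2\le a\|x\|^2+b\|y\|^2+c\|z\|^2-bc\|y-z\|^2, \tag{2.4}$$

since the right side exceeds the left by $ab\|x-y\|^2+ac\|x-z\|^2$.

The next lemma is classical (see [18]). We include its proof.

**Lemma 2.1.** *Let $T:H\to H$ be nonexpansive. Then $F(T)$ is closed and convex. If $w_n\rightharpoonup z$ and $w_n-Tw_n\to0$, then $z\in F(T)$.*

*Proof.* A point $x$ is fixed if and only if $\|x-Ty\|\le\|x-y\|$ for every $y\in H$; for sufficiency, take $y=x$. After squaring, each of these conditions is a continuous affine inequality in $x$. This proves the first claim.

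For the second, put $r_n=\|w_n-Tw_n\|$. Since $\|w_n-Tz\|\le r_n+\|w_n-z\|$,

$$\|z-Tz\|^2+2\langle w_n-z,z-Tz\rangle=\|w_n-Tz\|^2-\|w_n-z\|^2\le r_n\big(r_n+2\|w_n-z\|\big).$$

Letting $n\to\infty$ gives $Tz=z$. □

## 3. Main Results

The scheme (1.3) makes sense only if each $x_n$ belongs to the domain of $C$. This requirement is implicit in [3], where $C$ is defined on $E$ while $x_1\in H$ and $f:H\to H$. To cover both readings, we let the domain $D$ of $C$ be either $E$ or $H$.

Let $A,B:E\to H$ and $C:D\to H$ be inverse-strongly monotone with constants $\alpha,\beta,\gamma$, respectively. Fix $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$, and $\tau\in(0,2\gamma)$, and put

$$G=P_E(I-\lambda A)\,P_E(I-\mu B)\,P_E(I-\tau C):D\to E,\qquad \Upsilon=F(G). \tag{3.1}$$

The first lemma reduces the problem to one mapping.

**Lemma 3.1.** *Let $S:E\to E$ be nonexpansive with $F(S)\cap\Upsilon\ne\emptyset$. Then $T=SGP_D:H\to H$ is nonexpansive and $F(T)=F(S)\cap\Upsilon$.*

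*Proof.* By (2.2) and (2.3), each of the six factors $R$ of $G$ is nonexpansive and satisfies

$$\|Rx-Ry\|=\|x-y\|\ \Longrightarrow\ Rx-Ry=x-y. \tag{3.2}$$

If a composition of nonexpansive mappings preserves the distance between two points, then so does each factor in turn. Thus $G$ is nonexpansive and satisfies (3.2), and $T$ is nonexpansive.

Clearly $F(S)\cap\Upsilon\subset F(T)$. Conversely, let $x=Tx$. Then $x\in E$, so $x=SGx$. For $q\in F(S)\cap\Upsilon$,

$$\|x-q\|=\|SGx-SGq\|\le\|Gx-Gq\|\le\|x-q\|.$$

By (3.2), $Gx-q=x-q$. Hence $Gx=x$, and therefore $Sx=x$. □

The second lemma is the main step.

**Lemma 3.2 (invariant balls).** *Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$, let $f:H\to H$ be a contraction with constant $k$, and let $\bar x$ be the unique fixed point of the contraction $P_{F(T)}f$. Suppose that $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$, that $\alpha_n\to0$, and that $\liminf\beta_n\gamma_n>0$. Put*

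$$\Phi_n=\alpha_nf+\beta_nI+\gamma_nT.$$

*Then, for each $\varepsilon>0$, the ball $\{x:\|x-\bar x\|\le\varepsilon\}$ is mapped into itself by $\Phi_n$ for all large $n$.*

*Proof.* Move the origin to $\bar x$, and put $u=f(0)$. Then $T0=0$, and (2.1) gives $\langle u,z\rangle\le0$ for all $z\in F(T)$.

Suppose the claim fails. Then, for $n$ in an infinite set, there are points $w_n$ and $v_n=\Phi_nw_n$ with $\|w_n\|\le\varepsilon<\|v_n\|$. All limits below are taken along this set. We have

$$v_n-\alpha_nu=\alpha_n\big(f(w_n)-f(0)\big)+\beta_nw_n+\gamma_nTw_n,$$

and the vectors $f(w_n)-f(0)$, $w_n$, $Tw_n$ have norms at most $k\varepsilon$, $\varepsilon$, $\varepsilon$. In particular, $\{v_n\}$ is bounded. Expanding $\|v_n-\alpha_nu\|^2$ for a lower bound and using (2.4) for an upper bound, we get

$$\varepsilon^2-2\alpha_n\langle u,v_n\rangle<\|v_n-\alpha_nu\|^2\le\big(1-(1-k^2)\alpha_n\big)\varepsilon^2-\beta_n\gamma_n\|w_n-Tw_n\|^2.$$

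Therefore

$$(1-k^2)\varepsilon^2\alpha_n+\beta_n\gamma_n\|w_n-Tw_n\|^2<2\alpha_n\langle u,v_n\rangle. \tag{3.3}$$

The right side tends to zero, so $w_n-Tw_n\to0$. It follows that

$$v_n-w_n=\alpha_n\big(f(w_n)-w_n\big)+\gamma_n(Tw_n-w_n)\to0.$$

Along a subsequence, $w_n$ and $v_n$ therefore have a common weak limit $z$, and $z\in F(T)$ by Lemma 2.1. The strict inequality (3.3) forces $\alpha_n>0$. Dividing it by $\alpha_n$ and passing to the limit gives

$$0<(1-k^2)\varepsilon^2\le2\langle u,z\rangle\le0,$$

a contradiction. □

We can now prove the theorem of [3].

**Theorem 3.3.** *Let $A,B,C,\lambda,\mu,\tau$, and $\Upsilon$ be as in (3.1). Let $S:E\to E$ be nonexpansive with $F(S)\cap\Upsilon\ne\emptyset$, and let $f:H\to H$ be a contraction. Let $\{x_n\}_{n\ge1}\subset D$ satisfy (1.3), where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and*

(i) $\alpha_n+\beta_n+\gamma_n=1$,

(ii) $\alpha_n\to0$ *and* $\sum_{n=1}^\infty\alpha_n=\infty$,

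(iii) $0<\liminf\beta_n\le\limsup\beta_n<1$.

*Then $\{x_n\}$ converges strongly to the unique point $\bar x$ with $\bar x=P_{F(S)\cap\Upsilon}f(\bar x)$. Moreover, $(\bar x,\bar y,\bar z)$ solves (1.2), where*

$$\bar z=P_E(\bar x-\tau C\bar x),\qquad \bar y=P_E(\bar z-\mu B\bar z). \tag{3.4}$$

*Proof.* Take $T$ from Lemma 3.1, so that $F(T)=F(S)\cap\Upsilon$. Conditions (i)–(iii) give $\liminf\beta_n\gamma_n>0$, so Lemma 3.2 applies. In its notation, $x_{n+1}=\Phi_nx_n$, and $\Phi_n$ is Lipschitz with constant $k\alpha_n+\beta_n+\gamma_n=1-(1-k)\alpha_n$.

Fix $\varepsilon>0$. Choose $N$ such that the closed ball of radius $\varepsilon$ about $\bar x$ is invariant under $\Phi_n$ for all $n\ge N$. The orbit defined by $x_N'=\bar x$ and $x_{n+1}'=\Phi_nx_n'$ stays in this ball. Hence, for $n>N$,

$$\|x_n-\bar x\|\le\varepsilon+\|x_n-x_n'\|\le\varepsilon+\|x_N-\bar x\|\prod_{j=N}^{n-1}\big(1-(1-k)\alpha_j\big).$$

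The product tends to zero because $\sum\alpha_j=\infty$. Since $\varepsilon$ is arbitrary, $x_n\to\bar x$.

Finally, $\bar x=G\bar x$ says that $\bar x=P_E(\bar y-\lambda A\bar y)$. By (2.1), this equation and the two in (3.4) give the three inequalities (1.2). □

*Remark 3.4.* The condition $\{x_n\}\subset D$ only says that (1.3) is defined. It holds for every $x_1$ and $f$ when $D=H$. When $D=E$, it holds, for example, if $x_1\in E$ and $f(E)\subset E$. The conclusion of [3, Theorem 3.3] is printed with $\Gamma$ in place of $\Upsilon$. The hypothesis there and the end of its proof show that $\Upsilon$ is meant.

Taking $B=C=0$ gives the case of a single variational inequality.

**Corollary 3.5.** *Let $A:E\to H$ be $\alpha$-inverse-strongly monotone, let $\lambda\in(0,2\alpha)$, and let $S:E\to E$ be nonexpansive with $\Omega=F(S)\cap VI(A,E)\ne\emptyset$. Let $f:H\to H$ be a contraction with $f(E)\subset E$, and assume (i)–(iii). Then, for every $x_1\in E$, the sequence*

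$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSP_E(x_n-\lambda Ax_n)$$

*converges strongly to the unique point $\bar x$ with $\bar x=P_\Omega f(\bar x)$.*

*Proof.* With $D=E$ and $B=C=0$, we have $G=P_E(I-\lambda A)$. Thus $\Upsilon=VI(A,E)$ by (2.1), and Theorem 3.3 applies. □

## 4. Some Applications

A mapping $V:E\to E$ is *$\kappa$-strictly pseudocontractive*, where $0\le\kappa<1$, if

$$\|Vx-Vy\|^2\le\|x-y\|^2+\kappa\|(I-V)x-(I-V)y\|^2\quad\text{for all }x,y\in E.$$

Expanding the left side shows that this is equivalent to (1.1) for $A=I-V$ with $\alpha=(1-\kappa)/2$. We obtain the application considered in [3, Section 4].

**Theorem 4.1.** *For $i=1,2,3$, let $V_i:E\to E$ be $\kappa$-strictly pseudocontractive, let $\lambda_i\in(0,1-\kappa)$, and put $R_i=(1-\lambda_i)I+\lambda_iV_i$. Let $S:E\to E$ be nonexpansive with $\Omega=F(S)\cap F(R_1R_2R_3)\ne\emptyset$. Let $f:H\to H$ be a contraction with $f(E)\subset E$, and assume (i)–(iii). Then, for every $x_1\in E$, the sequence*

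$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSR_1R_2R_3x_n$$

*converges strongly to the unique point $\bar x$ with $\bar x=P_\Omega f(\bar x)$.*

*Proof.* Apply Theorem 3.3 with $D=E$, $(A,B,C)=(I-V_1,I-V_2,I-V_3)$, and $(\lambda,\mu,\tau)=(\lambda_1,\lambda_2,\lambda_3)$. Each $R_i$ maps $E$ into $E$, so $G=R_1R_2R_3$. □

Lemma 3.2 also yields the known convergence of the implicit viscosity method [5, 19].

**Theorem 4.2.** *Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$, and let $f:H\to H$ be a contraction. If $t_n\in(0,1)$, $t_n\to0$, and $w_n=t_nf(w_n)+(1-t_n)Tw_n$, then $\{w_n\}$ converges strongly to the unique point $\bar x$ with $\bar x=P_{F(T)}f(\bar x)$.*

*Proof.* Take $\alpha_n=t_n/2$, $\beta_n=1/2$, and $\gamma_n=(1-t_n)/2$ in Lemma 3.2. Then $w_n$ is the unique fixed point of the contraction $\Phi_n$. By Banach's principle, it lies in every closed ball invariant under $\Phi_n$. Hence, for each $\varepsilon>0$, we have $\|w_n-\bar x\|\le\varepsilon$ for all large $n$. □
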